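# A Tight Fit: Modal Factor Analysis beyond the Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal factor analysis estimates the factors and loadings of an $N\times T$ panel by maximizing a kernel objective with bandwidth $h$. We ask whether the estimated factors behave as if the loadings were known, as they do in mean and quantile factor models. For i.i.d. errors, $N\asymp T$ and $h=N^{-a}$, the answer changes at $a=1/5$. For $1/7<a<1/5$ the oracle property holds, even with skewed errors. For $1/5<a<1$ it fails, in the estimator's favour. The estimator remains asymptotically normal, now at the rate $(Nh\log N)^{1/4}$, and its variance is $\sqrt{T/(N+T)}$ times that of the oracle which knows the loadings and uses the same bandwidth. At the same threshold, the average coverage of the sandwich confidence intervals falls from the nominal level to zero.

## 1 Introduction

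Inference in large factor models rests on an oracle property: the estimated factors have the limit distribution they would have if the loadings were known, and conversely. This holds for principal components (Bai, 2003), quantile factors (Chen et al., 2021) and likelihood-based factor models (Wang, 2022). See Cui and Xu (2026) for recent results of this kind. In each case the estimator is linearized around the true parameter.

Sun and Tu (2024) introduced modal factor analysis (MFA), which maximizes a kernel estimate of the density of the residuals at zero. Let $N\asymp T$ and $h=N^{-a}$. For $a<1/3$ they bound the average error by $O_p((Nh^3)^{-1/2}+h^2)$. For $1/13<a<1/11$ they obtain the oracle normal limit, provided that the third and fifth derivatives of the error density vanish at the mode. For a general skewed density, however, the smoothing bias is negligible only when $a>1/7$. To our knowledge no limit distribution is known in that range. This paper asks what not knowing the loadings costs there, and finds that the cost is either zero or negative.

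The paper makes three contributions. First, we prove the oracle property for $1/7<a<1/5$, with three derivatives of the density and no symmetry condition.

Second, we find the limit distribution for $1/5<a<1$, where linearization is impossible. This is the main result. The error has exact order $(Nh\log N)^{-1/4}$, which improves the bound of Sun and Tu (2024) by a power of $N$ and extends consistency from $a<1/3$ to $a<1$. The limit is normal with an explicit variance, and this variance is strictly smaller than the oracle's. When $N=T$, the reduction is 29% for both the factors and the loadings.

Third, we show that the confidence intervals of Sun and Tu (2024) have the correct average coverage in the first range and zero coverage in the second.

The paper is related to the literature on kernel estimation of a mode (Eddy, 1980; Romano, 1988; Grund and Hall, 1995) and on modal regression (Kemp and Santos Silva, 2012; Yao and Li, 2014). There the parameter has fixed dimension, and the normal limits require at least $Nh^5\to\infty$. It is known that estimating a known nuisance parameter can reduce variance, through a projection of the estimating function (Henmi and Eguchi, 2004). The mechanism here is different. With a small bandwidth the objective resembles the random energy model of Derrida (1981). Similar transitions occur for confined random potentials, which have been studied by the replica method (Fyodorov and Sommers, 2007; Lacroix-A-Chez-Toine and Fyodorov, 2024) and, for isotropic Gaussian fields, rigorously (Klimovsky, 2012). The MFA objective is neither Gaussian nor isotropic. Our proof borrows planting from Achlioptas and Coja-Oghlan (2008), the separate treatment of the planted cluster from Coja-Oghlan and Zdeborová (2012), amplification by concentration from Frieze (1990), and PAC-Bayesian smoothing from Catoni (2007).

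Section 2 presents the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

*Notations.* A prime denotes transposition, $\|\cdot\|$ the Euclidean or Frobenius norm, and $K^{(k)}$ a $k$-th derivative. The standard normal law on $\mathbb R^d$ is $\gamma_d$, and $\Phi$ is the standard normal distribution function. "W.h.p." means with probability tending to one.

## 2 The model and estimation

### 2.1 The modal factor model

We observe
$$X_{it}=\lambda_{0i}'f_{0t}+e_{it},\qquad i\le N,\ t\le T,$$
where $e_{it}$ has mode zero and the number of factors $r$ is fixed and known. The factors and loadings are nonrandom and may depend on $(N,T)$. With $\Lambda=(\lambda_1,\dots,\lambda_N)'$ and $F=(f_1,\dots,f_T)'$, the normalization is
$$F'F/T=\mathbb I_r,\qquad \Lambda'\Lambda/N\ \text{ diagonal with non-increasing entries}.\tag{2.1}$$
The true values satisfy (2.1), and we write $\Sigma=\Lambda_0'\Lambda_0/N$.

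The index $j$ runs over the $N+T$ *lines* of the panel, that is, its rows $i$ and its columns $t$. The parameter $\theta=(\theta_j)$ has blocks $\theta_i=\lambda_i$ and $\theta_t=f_t$. Put $\Gamma_i=T\,\mathbb I_r$ and $\Gamma_t=N\Sigma$.

### 2.2 Estimating the factors and loadings

Let $K$ be the standard normal density, which is the kernel used in the algorithm of Sun and Tu (2024), and let
$$S(\theta)=\sum_{i,t}K\Big(\frac{X_{it}-\lambda_i'f_t}{h}\Big).$$
The MFA estimator $\hat\theta$ is a global maximizer of $S$ subject to (2.1), $\lambda_i\in\mathcal A$ and $f_t\in\mathcal F$. Its signs are fixed so that $\hat F'F_0$ has a nonnegative diagonal. The oracle estimator $\theta^o$ has blocks
$$f^o_t\in\arg\max_{f\in\mathcal F}\sum_iK\Big(\frac{X_{it}-\lambda_{0i}'f}{h}\Big),\qquad \lambda^o_i\in\arg\max_{\lambda\in\mathcal A}\sum_tK\Big(\frac{X_{it}-\lambda'f_{0t}}{h}\Big).$$

With $\hat e_{it}=X_{it}-\hat\lambda_i'\hat f_t$, the variance estimator of Sun and Tu (2024) for $\hat f_t$ is $\hat V_t=\hat\Psi_t^{-1}\hat\Omega_t\hat\Psi_t^{-1}/(Nh^3)$, where
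$$\hat\Psi_t=\frac1{Nh^3}\sum_iK^{(2)}(\hat e_{it}/h)\hat\lambda_i\hat\lambda_i',\qquad \hat\Omega_t=\frac1{Nh}\sum_iK^{(1)}(\hat e_{it}/h)^2\hat\lambda_i\hat\lambda_i'.$$

## 3 Asymptotic properties

**Assumption 1** (Factors and loadings).

(i) The compact sets $\mathcal A$ and $\mathcal F$ contain balls of a fixed radius around every $\lambda_{0i}$ and every $f_{0t}$, respectively. The diagonal entries of $\Sigma$ have distinct positive limits.

(ii) There are $C,c>0$ such that, for every unit vector $w$ and every $x\ge N^{-c}$, at most $CxN$ lines satisfy $|w'\theta_{0j}|\le x$.

**Assumption 2** (Errors). The $e_{it}$ are i.i.d. with a density $g$ that has three bounded derivatives. For each $x>0$, $\sup_{|u|\ge x}g(u)<g(0)$. Moreover $\kappa=-g^{(2)}(0)>0$.

**Assumption 3** (Bandwidth). $N\asymp T\to\infty$ and $h=N^{-a+o(1)}$, where either $1/7<a<1/5$ (the *smooth regime*) or $1/5<a<1$ (the *rough regime*).

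Assumption 1(ii) says that the factors and loadings do not accumulate on a hyperplane. By the uniform law of large numbers for slabs, it holds w.h.p. with $c=1/3$ for normalized i.i.d. draws from bounded, compactly supported densities. Assumption 2 allows skewness and requires no moments. It is stronger than the conditions of Sun and Tu (2024) in excluding heterogeneity and serial dependence.

Let $\nu=g(0)/(2\sqrt\pi)$. Given a scale $\tau$, define the standardized errors
$$\zeta_j=\Gamma_j^{1/2}(\theta_j-\theta_{0j})/\tau .$$
They inherit the accents of $\theta$. We write $\zeta\rightsquigarrow\mathcal N(0,\mathbb I_r)$ if
$$\frac1{N+T}\sum_j\Big\{\phi_j(\zeta_j)-\int\phi_j\,d\gamma_r\Big\}\overset p\to0$$
for every nonrandom array of functions with
$$|\phi_j(x)-\phi_j(y)|\le(1+\|x\|+\|y\|)\|x-y\|.\tag{3.1}$$
This gives convergence of the empirical distribution and of the mean squared error, for factors and loadings separately. Since $\phi_j$ may depend on $j$, it also gives $\zeta_j\overset d\to\mathcal N(0,\mathbb I_r)$ for all $j$ outside a nonrandom set of $o(N)$ lines.

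### 3.1 The smooth regime

**Theorem 3.1.** *Under Assumptions 1–3 with $1/7<a<1/5$, let $\tau^2=\nu/(2\kappa^2h^3)$. Then $\hat\zeta\rightsquigarrow\mathcal N(0,\mathbb I_r)$ and $N^{-1}\sum_j\|\hat\zeta_j-\zeta_j^o\|^2\overset p\to0$.*

### 3.2 The rough regime

For $D>0$ define
$$\tau^2(D)=\frac1\kappa\sqrt{\frac{2\nu D}{r\,h\log\{1/(Nh^5)\}}}.$$

**Theorem 3.2.** *Under Assumptions 1–3 with $1/5<a<1$, let $\tau=\tau\big(NT/(N+T)\big)$. Then $\hat\zeta\rightsquigarrow\mathcal N(0,\mathbb I_r)$, and*
$$\frac1{NT}\|\hat\Lambda\hat F'-\Lambda_0F_0'\|^2=\frac{1+o_p(1)}\kappa\sqrt{\frac{2\nu r(N+T)}{NTh\log\{1/(Nh^5)\}}}.$$

**Theorem 3.3.** *Under the conditions of Theorem 3.2, along any sequence of dates $t$,*
$$\Gamma_t^{1/2}(f_t^o-f_{0t})/\tau(N)\overset d\to\mathcal N(0,\mathbb I_r).$$
*Hence the asymptotic variance of the MFA factors is $\sqrt{T/(N+T)}$ times that of the oracle factors, and*
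$$\frac{\|\hat F-F_0\|^2}{\|F^o-F_0\|^2}\le\sqrt{\frac T{N+T}}+o_p(1).$$
*The same statements hold for the loadings, with $N$ and $T$ interchanged.*

**Remark 3.1.**

(i) The following heuristic explains the gain. The estimation error is much larger than $h$, so the maximizer is the highest of many unrelated peaks. At the height of the winner, the noise in $S$ has an approximately exponential tail with some rate $\beta$. A location whose expected objective is lower by $x$ therefore wins $e^{-\beta x}$ times as often. The expected objective is quadratic, so the winner is normal with variance proportional to $1/\beta$. Finally, $\beta^2$ is proportional to the number of parameters per observation, which is $r/N$ for the oracle and $r/N+r/T$ for MFA.

(ii) The location of the maximum affects its height only at relative order $1/\log N$. The proof therefore determines the height beyond its leading term, including the exact contribution of the shape of a single peak.

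(iii) The comparison is at a common bandwidth. It is not a reason to choose $a>1/5$, since the rate is then slower than the rate $N^{2/7}$ at $a=1/7$.

### 3.3 Confidence intervals

**Theorem 3.4.** *Let Assumptions 1–3 hold, and fix $z>0$ and $k\le r$. The fraction of dates at which $\hat V_t$ exists and $|\hat f_{t,k}-f_{0t,k}|\le z\hat V_{t,kk}^{1/2}$ converges in probability to $2\Phi(z)-1$ in the smooth regime, and to $0$ in the rough regime. In the rough regime, at all but $o_p(T)$ dates, $\hat V_{t,kk}^{1/2}$ is $(Nh^5)^{1/4+o(1)}$ times the asymptotic standard deviation.*

**Remark 3.2.** In the rough regime the sandwich formula measures the width of the selected peak, whereas the estimation error comes from which peak is selected.

## 4 Conclusions

Undersmoothed modal factor analysis has two normal limits, separated by $h=N^{-1/5}$. On one side the estimator matches the oracle and the usual intervals work. On the other it is more precise than the oracle and the intervals fail. The results are asymptotic and concern the global maximizer. They do not show that the alternating algorithm finds it. The critical case $Nh^5\asymp1$ and heterogeneous errors remain open.

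## Appendix

Let $m=NT$, $n=r(N+T)$ and $L=\log N$. The constants $C,c>0$ may change from line to line, and $\epsilon_N$ denotes any quantity that is uniformly $O(N^{-c})$. Parameter values need not satisfy (2.1). Write
$$\bar S(\theta)=ES(\theta),\qquad S_{\max}=S(\hat\theta),\qquad \Delta_j=\theta_j-\theta_{0j},\qquad U=(u_{it})=\Lambda F'-\Lambda_0F_0',$$
where the expectation is taken at nonrandom $\theta$. Let $\mathcal B=\{\theta:\max_j\|\zeta_j\|\le L^2\}$. The relation $\rightsquigarrow$ is preserved by perturbations of squared norm $o_p(n)$.

Put $K_v=K(\cdot-v)$, $\rho(v)=e^{-v^2/4}$ and $\langle\psi,\varphi\rangle=2\sqrt\pi\int\psi\varphi$, with norm $|\cdot|_2$. Then $\langle K_v,K_w\rangle=\rho(v-w)$ and $|K^{(1)}|_2^2=-\langle K,K^{(2)}\rangle=1/2$. We use three elementary facts, in which $u,\tilde u=\epsilon_N$ and $|Y|\le1$:
$$\begin{gathered}E\psi(e_{it}/h)^2\le h\nu|\psi|_2^2,\qquad \log Ee^{Y-EY}=\{\tfrac12+O(\sup|Y|)\}\operatorname{Var}Y,\\ \operatorname{Cov}\Big\{K\Big(\frac{e_{it}-u}h\Big),K\Big(\frac{e_{it}-\tilde u}h\Big)\Big\}=h\nu\Big\{\rho\Big(\frac{u-\tilde u}h\Big)+\epsilon_N\Big\}.\end{gathered}\tag{A.1}$$

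In the smooth regime put $\beta=1/(\kappa h\tau^2)$. In the rough regime let $\beta$ solve $\beta^2mh\nu=n\log\{\beta\nu/(2\kappa h^2)\}$ with $1\le\beta^2Nh\le L^2$. A solution exists for large $N$ by continuity. In that regime define
$$s^2=\frac{2\kappa h^2}{\beta\nu},\qquad \ell=\log\frac1s,\qquad A=\frac{\beta^2mh\nu}2=n\ell,\qquad J_j=\frac Am\Gamma_j.$$
Then $\ell\sim\frac14\log\{1/(Nh^5)\}\asymp L$, so we may replace $\tau^2$ by the equivalent $1/(\kappa h\beta)$. With this choice, moving $\theta_j$ by $hy_j$ moves $\zeta_j$ by $sJ_j^{1/2}y_j$.

In both regimes let $\sigma=\tau/\sqrt N$. The quantities $\beta$, $\sigma$ and $h^2/\sigma$ are $\epsilon_N$. In the rough regime $h/\sigma\asymp s\sqrt L=\epsilon_N$.

## A Preliminary lemmas

**Lemma A.1.** *Let $1\le d\le Cn$. For $(i,t)$ in a fixed set of cells, let $\psi^\omega_{it}$ be functions bounded by $C$. Suppose that $\omega$ ranges over at most $e^{Cd}$ subsets of $[-N^C,N^C]^d$, on each of which $\omega\mapsto\psi_{it}^\omega$ is $N^C$-Lipschitz in the supremum norm. With probability at least $1-N^{-2}$, for all $\omega$,*
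$$\Big|\sum\{\psi^\omega_{it}(e_{it}/h)-E\psi^\omega_{it}(e_{it}/h)\}\Big|\le C\Big(dLh\sum|\psi^\omega_{it}|_2^2\Big)^{1/2}+CdL.$$

**Proof of Lemma A.1.** There is a net of $e^{CdL}$ points that approximates both the centred sum and its variance to within 1. Apply Bernstein's inequality on the net, and then (A.1). ∎

**Lemma A.2.** *If $\max_j\|\zeta_j\|\le2L^2$, $\|\zeta\|^2=O(n)$ and $\sum_i\zeta_i\lambda_{0i}'=o(N)$, then $S(\theta)\le S_{\max}$ and*
$$\beta\{\bar S(\theta)-\bar S(\theta_0)\}=-\|\zeta\|^2/2+o(n).$$

**Proof of Lemma A.2.** The entries of $\Sigma$ are separated, so a matrix $\mathbb I_r+\epsilon_N$ brings $\theta$ to the form (2.1). The result is feasible by Assumption 1(i).

Next, $\bar S(\theta)=h\sum g_h(u_{it})$, where $g_h(u)=\int K(z)g(u+hz)\,dz$ satisfies $|g_h^{(1)}-g^{(1)}|\le Ch^2$. Hence, for every $\theta$,
$$\bar S(\theta)-\bar S(\theta_0)=h\sum\{g(u_{it})-g(0)\}+O(h^3\sqrt m\,\|U\|).\tag{A.2}$$
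When $\|U\|^2\le CnL\tau^2$, the last term times $\beta$ is $O(n\sqrt L\,h^2/\sigma)=o(n)$. When $u_{it}=\epsilon_N$, we have $g(u_{it})-g(0)=-(1+\epsilon_N)\kappa u_{it}^2/2$. Finally, expand the square of
$$u_{it}=\Delta_i'f_{0t}+\lambda_{0i}'\Delta_t+\Delta_i'\Delta_t.\tag{A.3}$$
The last summand is negligible, and the cross term $\sum_tf_{0t}'(\sum_i\Delta_i\lambda_{0i}')\Delta_t$ is $o(n\tau^2)$. Thus $\|U\|^2/\tau^2=\|\zeta\|^2+o(n)$. ∎

**Lemma A.3.** *W.h.p. there is a $\check\theta$ with bounded blocks and $\check\Lambda\check F'=\hat\Lambda\hat F'$ that has the following properties. Let $\tilde\theta\in\mathcal B$ be obtained from $\check\theta$ by resetting to $\theta_{0j}$ every block with $\|\check\zeta_j\|>L^2$.*

(a) *$\|\check\zeta\|^2\le CnL$ and $\|\hat U\|^2=(1+\epsilon_N)\tau^2\|\check\zeta\|^2$. Also $\max_j\|\zeta_j^o\|^2\le CL$.*

(b) *$\beta\{\bar S(\check\theta)-\bar S(\theta_0)\}\le-\|\tilde\zeta\|^2/2-c\|\check\zeta-\tilde\zeta\|^2+o(n)$.*

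(c) *If $\check\zeta\rightsquigarrow\mathcal N(0,\mathbb I_r)$, then $\|\hat\zeta-\check\zeta\|^2=o_p(n)$.*

**Proof of Lemma A.3.** (a) We have $g(0)-g(u)\ge cu^2$ for bounded $u$, and $|K_v-K|_2^2\le C\min(v^2,1)$. So $S(\hat\theta)\ge S(\theta_0)$, (A.2) and Lemma A.1 give
$$ch\|\hat U\|^2\le Ch^3\sqrt m\|\hat U\|+C\{nLh\min(m,\|\hat U\|^2/h^2)\}^{1/2}+CnL.$$
In both regimes this implies $\|\hat U\|^2\le CnL\tau^2$. The same argument on a single line, with $d=r$, bounds $\zeta^o_j$.

Put $\check\Lambda=\hat\Lambda\hat F'F_0/T=\Lambda_0+\hat UF_0/T$. Then $\check\Lambda'\check\Lambda/N=\Sigma+\epsilon_N$, so $\check\Lambda$ spans the range of $\hat\Lambda\hat F'$. Put $\check F'=(\check\Lambda'\check\Lambda)^{-1}\check\Lambda'\hat\Lambda\hat F'$. These matrices have bounded rows and the required product, and $F_0'(\check F-F_0)=0$. The two terms in $\hat U=(\check\Lambda-\Lambda_0)F_0'+\check\Lambda(\check F-F_0)'$ are therefore orthogonal, which proves (a).

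(b) At most $CnL^{-3}$ lines are reset. Sum the square of (A.3) over the cells whose row and column are both retained. Omitting the reset lines changes $F_0'F_0$ and $\Lambda_0'\Lambda_0$ by a relative $O(L^{-3})$. Since $\sum_tf_{0t}\check\Delta_t'=0$, the same sum over retained dates has norm at most $C(TL^{-3})^{1/2}\|\check F-F_0\|$. The retained cells thus contribute
$$\|\tilde\zeta\|^2+O(L^{-3/2}\|\check\zeta\|^2)=\|\tilde\zeta\|^2+o(n)$$
to $\|\hat U\|^2/\tau^2$. By (a), the other cells contribute $\|\check\zeta-\tilde\zeta\|^2+o(n)$. In (A.2), use the quadratic expansion of $g$ on the retained cells and $g(u)-g(0)\le-cu^2$ on the others.

(c) Linear and quadratic test functions give $\check\Lambda'\check\Lambda/N=\Sigma+o_p(\sigma)$ and $\check F'\check F/T=\mathbb I_r+O_p(\sigma^2)$. By the eigenvalue gaps and the sign convention, $\hat F=\check FH$ and $\hat\Lambda=\check\Lambda H'^{-1}$ with $H=\mathbb I_r+o_p(\sigma)$. ∎

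**Lemma A.4.** *Let $\theta^*$ and $\theta=\theta^*+hy$ have bounded blocks. Put $\bar y_j=\min(\|y_j\|,1)$ and*
$$v_{it}=(\lambda_i'f_t-\lambda_i^{*\prime}f_t^*)/h,\qquad p_{it}=y_i'f_t^*,\qquad q_{it}=\lambda_i^{*\prime}y_t.$$
*Then, omitting the subscripts of $v,p,q$, we have $|K_v-K_p-K_q+K|_2\le C\bar y_i\bar y_t$.*

**Proof of Lemma A.4.** A mixed difference satisfies $|K_{p+q}-K_p-K_q+K|_2\le C\min(|p|,1)\min(|q|,1)$. Moreover $v-p-q=hy_i'y_t$, and $\min(|hy_i'y_t|,1)\le C\bar y_i\bar y_t$ because $\|hy_j\|\le C$. ∎

## B Proof of Theorem 3.1

Here $\sigma/h=\epsilon_N$ and $\beta\sqrt{Nh}\asymp h/\sigma$. Define
$$W_i=-\frac{\beta\tau}h\,\Gamma_i^{-1/2}\sum_t\{K^{(1)}(e_{it}/h)-EK^{(1)}(e_{it}/h)\}f_{0t},$$
and define $W_t$ symmetrically. These vectors are i.i.d. across rows and across columns, with covariance $\mathbb I_r+o(1)$ and bounded fourth moments. Lyapunov's theorem and Chebyshev's inequality give $W\rightsquigarrow\mathcal N(0,\mathbb I_r)$. Bernstein's inequality gives $\max_j\|W_j\|\le C\sqrt L$ w.h.p.

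Let $\theta=\theta_0+hy$ have bounded blocks and $\|\zeta\|^2\le CnL$, so that $\|y\|^2\le CnL\sigma^2/h^2$. Write
$$K_v-K=-(p+q)K^{(1)}+(K_p-K+pK^{(1)})+(K_q-K+qK^{(1)})+(K_v-K_p-K_q+K).$$
Apply Lemma A.1 line by line to the second and third terms, divided by $\|y_j\|^2$ and with $y_j$ in polar coordinates. Apply Lemmas A.1 and A.4 to the fourth. The centred sums of these three terms are at most $C\sqrt{NhL}\,\|y\|^2+CnL=o(n/\beta)$. Hence, uniformly,
$$\beta(S-\bar S)(\theta)-\beta(S-\bar S)(\theta_0)=W'\zeta+o_p(n).$$
Compare $\check\theta$ with the point $\zeta=W$, using Lemmas A.2 and A.3(b):
$$\tfrac12\|W\|^2\le W'\check\zeta-\tfrac12\|\tilde\zeta\|^2-c\|\check\zeta-\tilde\zeta\|^2+o_p(n).$$
On the reset lines $\|W_j\|=o(\|\check\zeta_j\|)$, so $W'(\check\zeta-\tilde\zeta)=o(\|\check\zeta-\tilde\zeta\|^2)$. It follows that $\|\check\zeta-W\|^2=o_p(n)$, and Lemma A.3(c) transfers this to $\hat\zeta$.

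By the same linewise bound, w.h.p. $\beta$ times the oracle objective of each line equals a constant plus $W_j'\zeta_j-\|\zeta_j\|^2/2+o(1)$ on $\|\zeta_j\|^2\le CL$. Thus $\max_j\|\zeta_j^o-W_j\|=o_p(1)$. ∎

## C Proof of Theorem 3.2

We show that $\beta\{S_{\max}-\bar S(\theta_0)\}\ge2A-o_p(n)$, and that only points with normally distributed errors can reach this height. Let $\phi(\zeta)=\sum_j\phi_j(\zeta_j)$, where the $\phi_j$ satisfy (3.1) and $\int\phi_j\,d\gamma_r=0$.

**Lemma C.1.** *For fixed $\varepsilon$ with $|\varepsilon|\le c$, uniformly on $\mathcal B$,*
$$\beta(S-\bar S)(\theta)+\varepsilon\phi(\zeta)\le2A+\|\zeta\|^2/2+C\varepsilon^2n+o_p(n).$$

**Proof of Lemma C.1.** Take bounded nonrandom weights $\omega_{it}$, with average $\bar\omega$. Let $\psi_{it}=K+\omega_{it}K^{(2)}$, and let $Y_\omega(\zeta)$ be the centred version of $\beta\sum\psi_{it}((X_{it}-\lambda_i'f_t)/h)$. Since $|\psi_{it}|_2^2=1-\omega_{it}+O(\omega_{it}^2)$, (A.1) gives, for every $\zeta\in\mathbb R^n$,
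$$\log Ee^{Y_\omega(\zeta)}\le A(1-\bar\omega+C\max\omega_{it}^2)+o(n).$$
Also $\log\int e^{\varepsilon\phi}d\gamma_n\le C\varepsilon^2n$. For $Z\sim\gamma_n$, Jensen's inequality gives
$$E_Z(Y_\omega+\varepsilon\phi)(\zeta+sZ)\le\log\int e^{Y_\omega+\varepsilon\phi}d\gamma_n+\Big\{\frac{\|\zeta\|^2}2+n\ell-\frac{n(1-s^2)}2\Big\}.$$
The term in braces is the Kullback–Leibler divergence of $\mathcal N(\zeta,s^2\mathbb I_n)$ from $\gamma_n$. On $\mathcal B$ we have $E_Z\phi(\zeta+sZ)=\phi(\zeta)+o(n)$. By Markov's inequality, with probability at least $1-e^{-x}$, for all $\theta\in\mathcal B$,
$$E_ZY_\omega(\zeta+sZ)+\varepsilon\phi(\zeta)\le A(2-\bar\omega+C\max\omega_{it}^2)-\frac n2+\frac{\|\zeta\|^2}2+C\varepsilon^2n+x+o(n).\tag{C.1}$$

Adding $sZ$ moves $\theta_j$ by $hJ_j^{-1/2}Z_j$. It therefore moves $\lambda_i'f_t/h$ by a variable $v$ with $E_Zv=0$, $E_Z|v|^3\le CL^{-3/2}$ and $E_Zv^2=w_{it}+\epsilon_N$, where
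$$w_{it}=f_{0t}'J_i^{-1}f_{0t}+\lambda_{0i}'J_t^{-1}\lambda_{0i}\le C/L .$$
The average of the $w_{it}$ is $n/A$. Choose $\omega_{it}=-w_{it}/2$, so that $-A\bar\omega=n/2$. Taylor's formula gives $|E_Z\psi_{it}(\cdot-v)-K|_2\le CL^{-3/2}$. By Lemma A.1,
$$E_ZY_\omega(\zeta+sZ)=\beta(S-\bar S)(\theta)+O_p(nL^{-1/2})$$
uniformly on $\mathcal B$. Now take $x=L$ in (C.1). ∎

For the lower bound, fix $\eta\in(0,1)$. Let $\Pi$ be the law of $\theta$ when $\zeta\sim\mathcal N(0,(1+\eta)^2\mathbb I_n)$ is conditioned on the event
$$\mathcal T=\Big\{\theta\in\mathcal B:\ \Big|\frac{\|\zeta\|^2}{(1+\eta)^2}-n\Big|\le\frac nL,\ \ \Big\|\sum_i\zeta_i\lambda_{0i}'\Big\|\le\frac NL\Big\},$$
whose probability tends to one. Let $Q_\theta$ have density $\mathcal L_\theta=e^{\beta S(\theta)}/Ee^{\beta S(\theta)}$ with respect to the true law $P$. The mixture $\int Q_\theta\,d\Pi$ then has density $\mathcal Z=\int\mathcal L_\theta\,d\Pi$.

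In Lemmas C.2–C.6 we fix $\theta^*\in\mathcal T$ and work under $Q=Q_{\theta^*}$. All bounds are uniform in $\theta^*$. Under $Q$ the errors are independent, with densities $(1+O(\beta))g$. Let $\xi_{it}[\psi]$ be the $Q$-centred version of $\beta\psi((X_{it}-\lambda_i^{*\prime}f_t^*)/h)$. By (A.1), for functions bounded by $L^C$,
$$\log E_Q\exp\sum\xi_{it}[\psi_{it}]\le(1+\epsilon_N)\frac Am\sum|\psi_{it}|_2^2.\tag{C.2}$$
Define $v_{it}$ as in Lemma A.4. Let $\bar\rho$ and $\rho_j$ be the averages of $\rho(v_{it})$ over the panel and over line $j$. If $\max_j\|\zeta_j\|\le2L^2$, then (A.1) gives $\beta\{E_QS(\theta)-\bar S(\theta)\}=2A\bar\rho+n\epsilon_N$ and $\log Ee^{\beta S(\theta)}=\beta\bar S(\theta)+A+n\epsilon_N$. Hence
$$\log\mathcal L_\theta+A=\beta(S-\bar S)(\theta)+n\epsilon_N=\sum\xi_{it}[K_{v_{it}}]+2A\bar\rho+n\epsilon_N.\tag{C.3}$$

For a row $i$ and $x\in\mathbb R^r$, put $A_i=A/N$ and
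$$\xi_i^0=\sum_t\xi_{it}[K],\qquad \xi_i(x)=\sum_t\xi_{it}[K_{x'f_t^*}-K],\qquad \nabla_i=-\sum_t\xi_{it}[K^{(1)}]f_t^*,$$
$$\varrho_i(x)=\frac1T\sum_t\rho(x'f_t^*),\qquad D_i(x)=2A_i\{1-\varrho_i(x)\}.$$
Define the same objects for columns, with $A_t=A/T$. The vectors $J_j^{-1/2}\nabla_j$ have mean zero, covariance $\mathbb I_r+o(1)$ and bounded fourth moments. Assumptions 1 and 3 give
$$A_j\ge(1+c)r\ell,\qquad D_j(x)\asymp\ell\min(\|x\|^2,1),\qquad \varrho_j(x)\le C/\|x\|+\epsilon_N.\tag{C.4}$$

**Lemma C.2.** *Under $Q$, w.h.p. $\beta\{S_{\max}-\bar S(\theta_0)\}\ge2A-2\eta n$.*

**Proof of Lemma C.2.** We take a Newton step from $\theta^*$. Let $y_j^\circ=J_j^{-1}\nabla_j$ if this vector has norm at most $L^{-2/5}$, and $y_j^\circ=0$ otherwise. By independence across rows and across columns,
$$\sum_j\nabla_j'y_j^\circ=\sum_jy_j^{\circ\prime}J_jy_j^\circ=n+o_p(n),\qquad \sum_iy_i^\circ\lambda_i^{*\prime}=o_p(NL^{-1/2}).$$

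On the set $\{y:\max_j\|y_j\|\le2L^{-2/5}\}$, let $R(y)=\sum\xi_{it}[K_v-K+(p+q)K^{(1)}]$. The function in brackets has norm $O(L^{-4/5})$, so (C.2) gives $E_Q\exp\{-L^{1/4}R(y)\}\le e^n$. By Fubini's theorem and Markov's inequality, w.h.p. the points with $R(y)<-nL^{-1/8}$ fill at most a fraction $\exp(-nL^{1/8}/2)$ of this set. The points with $\max_j\|y_j-y_j^\circ\|\le1/L$ fill at least a fraction $\exp(-Cn\log L)$. So one of the latter has $R(y)\ge-nL^{-1/8}$.

For this $y$ we have $\sum_j\nabla_j'y_j=n+o_p(n)$ and
$$2A(1-\bar\rho)\le\frac A{2m}\sum v_{it}^2=\frac n2+o_p(n).$$
Also $\sum\xi_{it}[K]=O_p(\sqrt A)=o_p(n)$. By (C.3), $\beta(S-\bar S)(\theta^*+hy)\ge2A+n/2-o_p(n)$. By Lemma A.2, $S(\theta^*+hy)\le S_{\max}$ and
$$\beta\{\bar S(\theta^*+hy)-\bar S(\theta_0)\}=-(1+\eta)^2n/2+o(n).$$
Adding the two estimates proves the lemma. ∎

Let $\mathcal H(\theta)=\{j:\rho_j\ge L^{-3}\}$ be the set of lines on which $\theta$ noticeably agrees with $\theta^*$.

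**Lemma C.3.** *For every set $V$ of lines, $\Pi(\mathcal H=V)\le e^{L^C}(L^Cs^r)^{|V|}$.*

**Proof of Lemma C.3.** Call $(t_1,\dots,t_r)$ a *witness* for row $i$ if $\max_k|v_{it_k}|\le L$ and $|\det(f_{0t_1},\dots,f_{0t_r})|\ge L^{-4r}$. Define witnesses for columns symmetrically.

If $i\in\mathcal H$, at least $TL^{-3}/2$ dates have $|v_{it}|\le L$. By Assumption 1(ii), at most $CTL^{-4}$ of the $f_{0t}$ lie within $L^{-4}$ of a given proper subspace. Choosing dates one at a time, we see that a uniformly random tuple is a witness with probability at least $(4L^3)^{-r}$. Sample $\lceil L^{3r+2}\rceil$ tuples of dates and as many tuples of rows. For fixed $\theta$, with probability at least $1/2$ the sample contains a witness for every line in $\mathcal H$. By Fubini's theorem, it suffices to bound, for a fixed sample, the $\Pi$-probability that every line in $V$ has a witness in the sample.

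At the cost of a factor 2, replace $\Pi$ by the unconditioned normal law, keeping the restriction $\|\zeta_j\|\le L^2$ on the sampled lines. Condition on the blocks of these lines. For any other line $j\in V$, having a witness confines $\theta_j$ to a union of $L^C$ parallelepipeds, each of volume at most $L^Ch^r$. These events are independent, and each has probability at most $L^C(h/\sigma)^r\le L^Cs^r$. Ignoring the at most $L^C$ sampled lines costs the factor $e^{L^C}$. ∎

Let $\delta_N=L^{-1/8}$, and let $\mathcal Y$ be the set of $y$ with $\max_j\|y_j\|\le L^2/s$ and $\sum_j\bar y_j^2\le Cn\delta_N$, for a sufficiently large $C$.

**Lemma C.4.** *There is a nonrandom set of at most $N^C$ matrices $G=\mathbb I_r+\epsilon_N$ with the following property. For each $\theta\in\mathcal T$ with $\bar\rho\ge1-\delta_N$, some $G$ in the set satisfies $(G\lambda_i,G'^{-1}f_t)_{i,t}=\theta^*+hy$ with $y\in\mathcal Y$ and*
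$$2A(1-\bar\rho)\ge(1-o(1))\sum_jD_j(y_j)-o(n).$$

**Proof of Lemma C.4.** The average of $\min(v_{it}^2,1)$ is at most $C\delta_N$, and the same holds within at least half of the columns. By Assumption 1(ii), among these columns are $t_1,\dots,t_r$ for which the matrix $M^*$ with rows $f_{t_k}^{*\prime}$ has a bounded inverse. Let $M$ have rows $f_{t_k}'$, and put $G_1=M^{*-1}M=\mathbb I_r+O(\sigma L^2)$. Then
$$x_i:=(G_1\lambda_i-\lambda_i^*)/h=M^{*-1}(v_{it_1},\dots,v_{it_r})',$$
so $\sum_i\min(\|x_i\|^2,1)\le CN\delta_N$. Let $\mathcal I=\{i:\|x_i\|\le1\}$. Obtain $G$ by rounding to multiples of $h/N$ the entries of
$$G_1-h\Big(\sum_{\mathcal I}x_i\lambda_i^{*\prime}\Big)\Big(\sum_{\mathcal I}\lambda_i\lambda_i^{*\prime}\Big)^{-1}.$$
Then $y_i=x_i+O(\sqrt{\delta_N})$, $\|\sum_{\mathcal I}y_i\lambda_i^{*\prime}\|\le C$ and $\|y_j\|\le C\sigma L^2/h\le L^2/s$.

The transformation leaves $v_{it}=y_i'(f_t^*+hy_t)+q_{it}$ unchanged. Hence $\min(q_{it}^2,1)\le C\min(v_{it}^2,1)+C\bar y_i^2$. The average of the left side over $i$ is at least $c\bar y_t^2$, so $y\in\mathcal Y$.

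Let $d_{it}=\rho(v)-\rho(p)-\rho(q)+1=\langle K_v-K_p-K_q+K,K\rangle$, so that
$$2A(1-\bar\rho)=\sum_jD_j(y_j)-\frac{2A}m\sum d_{it}.$$
We have
$$d_{it}=-\tfrac12p_{it}q_{it}\mathbf 1\{i\in\mathcal I,\|y_t\|\le1\}+O\{\bar y_i\bar y_t(\bar y_i+\bar y_t)\}.$$
When the indicator is one, this is Taylor's formula. Otherwise it follows from Lemma A.4, because $\bar y_i+\bar y_t\ge1/2$. Since $\sum_{i\in\mathcal I}p_{it}q_{it}=O(1)$ when $\|y_t\|\le1$, we get $|\sum d_{it}|\le CT+Cn\sqrt{\delta_N}\sum_j\bar y_j^2$. Now use (C.4). ∎

Let $\mu_j$ be the multiple of Lebesgue measure on $\mathbb R^r$ with $\int e^{-x'J_jx/2}d\mu_j=1$, and let $\mu=\bigotimes_j\mu_j$. Define
$$Z_j=\int_{\|x\|\le L^2/s}\exp\{(1+\varepsilon)\xi_j(x)-(1-\varepsilon)D_j(x)\}\,d\mu_j(x).$$

**Lemma C.5.** *We have $\int_{\|x\|\le L^2/s}e^{-D_j}d\mu_j\le C$. For each small $\delta>0$ there is an $\varepsilon\in(0,\delta)$ such that $E_Q\log^+Z_j\le r/2+C\sqrt\delta$ for large $N$, where $C$ does not depend on $\delta$.*

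**Proof of Lemma C.5.** The domain has $\mu_j$-measure at most $L^Ce^{r\ell}$. By (C.4), $D_j\ge3r\ell/2$ outside a fixed ball and $D_j(x)\ge cx'J_jx$ inside it. This proves the first claim. For the second, split $Z_j=Z^{\rm in}+Z^{\rm out}$ at $\|x\|=\delta$.

For $\|x\|\le\delta$, write $b=x'J_jx$ and $\xi_j(x)=\nabla_j'x+R_j(x)$. Here $D_j\ge(1-C\delta)b/2$, so the integrand is at most
$$\exp\{(1+\varepsilon)\nabla_j'x-(1-2\sqrt\delta)b/2\}\cdot\exp\{(1+\varepsilon)R_j(x)-\sqrt\delta\,b/2\}.$$
Apply Hölder's inequality with exponents $1/(1-\delta)$ and $1/\delta$. The first integral is Gaussian, and we obtain
$$\log Z^{\rm in}\le(\tfrac12+C\sqrt\delta)\nabla_j'J_j^{-1}\nabla_j+C\sqrt\delta+\delta\log I_1,$$
where $I_1=\int_{\|x\|\le\delta}\exp\{(1+\varepsilon)R_j/\delta-b/(2\sqrt\delta)\}\,d\mu_j$. By (C.2), $\log E_Qe^{(1+\varepsilon)R_j/\delta}\le C\ell\|x\|^4/\delta^2\le Cb$. Hence $E_QI_1\le1$ for small $\delta$, and $E_Q\log^+Z^{\rm in}\le r/2+C\sqrt\delta$.

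For $\|x\|>\delta$, (C.2) gives
$$\log E_Q\exp\big[(1+\varepsilon)\{\xi_j(x)+(1-\varrho_j(x))\xi_j^0\}\big]\le(1+4\varepsilon)A_j\{1-\varrho_j(x)^2\}.$$
Therefore $Z^{\rm out}\le e^{2|\xi_j^0|}I_2$ for a variable $I_2$ with
$$E_QI_2\le\int_{\delta<\|x\|\le L^2/s}\exp\big[-A_j\{(1-\varrho_j)^2-6\varepsilon\}\big]\,d\mu_j.$$
By (C.4), for small $\varepsilon$ the exponent is at most $-(1+c)r\ell$ outside a fixed ball, and at most $-c_\delta\ell$ inside it. So $E_QI_2\le e^{-c'\ell}$ for some $c'>0$. For a small fixed $\alpha>0$, the Cauchy–Schwarz inequality and (C.2) give
$$E_Q\log(1+Z^{\rm out})\le\alpha^{-1}E_Q(Z^{\rm out})^\alpha\le C\alpha^{-1}e^{C\alpha^2\ell-c'\alpha\ell}\to0.$$
Finally, $\log^+Z_j\le\log^+Z^{\rm in}+\log(1+Z^{\rm out})$. ∎

**Lemma C.6.** *There is a $c_\eta>0$ such that $Q(\mathcal Z\le e^{Cn/L^2})\ge c_\eta$ for large $N$.*

**Proof of Lemma C.6.** Split $\mathcal Z=\mathcal Z_1+\mathcal Z_2+\mathcal Z_3$ according to the following three ranges of $\bar\rho$.

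*Case 1: $\bar\rho\le\delta_N$.* By (C.2) and (C.3), $E_Q\mathcal L_\theta\le\exp(2A\bar\rho+n\epsilon_N)$. Cells with a line outside $\mathcal H$ contribute at most $2L^{-3}$ to $\bar\rho$. The remaining cells contribute at most $\min(\delta_N,C|\mathcal H|^2/n^2)\le C\sqrt{\delta_N}\,|\mathcal H|/n$. By Lemma C.3,
$$E_Q\mathcal Z_1\le e^{Cn/L^2}\sum_Vs^{(r-o(1))|V|}\le e^{Cn/L^2}(1+\sqrt s)^{N+T}.$$
So w.h.p. $\mathcal Z_1\le e^{Cn/L^2}$, with a larger $C$.

*Case 2: $\delta_N<\bar\rho<1-\delta_N$.* Let $\chi_{it}=(N\rho_i+T\rho_t)/(N+T)$ and $\tilde{\mathcal L}_\theta=\mathcal L_\theta\exp(-\sum\chi_{it}\xi_{it}[K])$. For all $\theta$ simultaneously,
$$|\log(\mathcal L_\theta/\tilde{\mathcal L}_\theta)|\le\sum_j|\xi_j^0|=O_p(n\sqrt L).$$
By (C.2), (C.3) and the convexity of $\chi\mapsto\chi^2$, up to an error $n\epsilon_N$,
$$\log E_Q\tilde{\mathcal L}_\theta\le\frac Am\sum\{\chi_{it}^2+2(1-\chi_{it})\rho(v_{it})\}\le r\ell\sum_j\{1-(1-\rho_j)^2\}.$$
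The right side is at most $r\ell|\mathcal H|-r\ell\sum_j\rho_j^2(1-\rho_j)^2+Cn/L^2$.

Row and column effects are orthogonal, so
$$\frac1N\sum_i\rho_i^2+\frac1T\sum_t\rho_t^2-\bar\rho^2\le\frac1m\sum\rho(v_{it})^2\le\bar\rho.$$
It follows that
$$\frac1N\sum_i\rho_i(1-\rho_i)+\frac1T\sum_t\rho_t(1-\rho_t)\ge\bar\rho(1-\bar\rho)\ge\delta_N/2.$$
By the Cauchy–Schwarz inequality, $E_Q\tilde{\mathcal L}_\theta\le s^{-r|\mathcal H|}\exp(-cnL^{3/4})$. By Lemma C.3, the $\Pi$-integral of this bound is at most $\exp(Cn\log L-cnL^{3/4})$. Hence $\mathcal Z_2\le1$ w.h.p.

*Case 3: $\bar\rho\ge1-\delta_N$.* For each $G$ in Lemma C.4, change variables from $\zeta$ to $y$. The density of $\Pi$ in $\zeta$ is at most $\{2\pi e(1+\eta)^2\}^{-n/2}e^{o(n)}$, and $d\zeta=(2\pi s^2)^{n/2}e^{o(n)}d\mu$. Since $s^n=e^{-A}$, (C.3) and Lemma C.4 give
$$\mathcal Z_3\le(1+\eta)^{-n}e^{-n/2+o_p(n)}\int_{\mathcal Y}\exp\Big\{\sum_j\xi_j(y_j)+\Upsilon(y)-(1-o(1))\sum_jD_j(y_j)\Big\}d\mu,$$
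where $\Upsilon(y)=\sum\xi_{it}[K_v-K_p-K_q+K]$.

Take $\delta$ and $\varepsilon$ from Lemma C.5, and let $k=(1+\varepsilon)/\varepsilon$. Because $(1-\varepsilon)/(1+\varepsilon)+\varepsilon<1$, Hölder's inequality bounds the integral by
$$\Big(\prod_jZ_j\Big)^{1/(1+\varepsilon)}\Big(\int_{\mathcal Y}e^{k\Upsilon-(1+\varepsilon)\sum_jD_j}d\mu\Big)^{1/k}.$$
On $\mathcal Y$, Lemma A.4 and (C.2) give $\log E_Qe^{k\Upsilon}\le Ck^2\delta_N\sum_jD_j\le\varepsilon\sum_jD_j$. By Lemma C.5 the last integral has mean at most $C^n$, so the second factor is w.h.p. at most $e^{C\delta n}$.

By Lemma C.5 and Markov's inequality, $\sum_j\log^+Z_j\le n/2+2C\sqrt\delta\,n$ with probability bounded away from zero. With such probability, therefore, $\mathcal Z_3\le(1+\eta)^{-n}e^{C\sqrt\delta\,n}$. This is at most 1 when $\delta$ is small in terms of $\eta$. ∎

**Proof of Theorem 3.2.** Let $\mathcal E$ be the event in Lemma C.2. Integrating Lemmas C.2 and C.6 over $\theta^*\sim\Pi$ gives
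$$P(\mathcal E)\ge e^{-Cn/L^2}E\big[\mathcal Z\,\mathbf 1_{\mathcal E}\,\mathbf 1\{\mathcal Z\le e^{Cn/L^2}\}\big]\ge\tfrac12c_\eta e^{-Cn/L^2}.$$
A supremum $Y$ of sums of $[0,1]$-valued functions of independent variables is self-bounding. It therefore satisfies
$$P(|Y-EY|\ge x)\le2\exp\{-x^2/(2EY+2x/3)\}$$
(Boucheron et al., 2000). Lemma A.1 gives $ES_{\max}\le Cmh$, so
$$P(\beta|S_{\max}-ES_{\max}|\ge\eta n)\le2e^{-c\eta^2n/L}.$$
For large $N$ this is smaller than $P(\mathcal E)$. Hence $\beta\{ES_{\max}-\bar S(\theta_0)\}\ge2A-3\eta n$. Using concentration again and letting $\eta\downarrow0$, we obtain, under $P$,
$$\beta\{S_{\max}-\bar S(\theta_0)\}\ge2A-o_p(n).\tag{C.5}$$

The fits of $\check\theta$ and $\tilde\theta$ differ in at most $CmL^{-3}$ cells. By Lemma A.1,
$$\beta(S-\bar S)(\check\theta)=\beta(S-\bar S)(\tilde\theta)+o_p(n).\tag{C.6}$$
Combining (C.5), (C.6), Lemma A.3(b) and Lemma C.1 yields
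$$\varepsilon\phi(\tilde\zeta)+c\|\check\zeta-\tilde\zeta\|^2\le C\varepsilon^2n+o_p(n).$$
Taking $\varepsilon=0$ gives $\|\check\zeta-\tilde\zeta\|^2=o_p(n)$. Taking small $\varepsilon$ of either sign gives $\phi(\tilde\zeta)=o_p(n)$. Thus $\check\zeta\rightsquigarrow\mathcal N(0,\mathbb I_r)$, and parts (a) and (c) of Lemma A.3 give both claims. ∎

## D Proof of Theorem 3.3

Fix $t$. Let $u=\sqrt{2r\ell}$ and $\iota=h/\sigma$. Standardize $f$ as $\zeta=\Gamma_t^{1/2}(f-f_{0t})/\tau_o$, where $\tau_o^2=\sqrt{Nh\nu}/(\kappa hu)\sim\tau^2(N)$. By Lemma A.3(a), the maximizer satisfies $\|\zeta^o\|^2\le CL$ w.h.p.

On $\|\zeta\|\le L$, the oracle objective divided by $\sqrt{Nh\nu}$ equals a constant plus
$$Y(\zeta)-\|\zeta\|^2/(2u)+\epsilon_N .$$
By (A.1), the centred process $Y$ has covariance $\varrho_t((f-\tilde f)/h)+\epsilon_N$, where $\varrho_t$ is computed at $\theta^*=\theta_0$.

Tile the $\zeta$-space by cubes of side $\iota L^3$. The *core* of a cube consists of its points at distance at least $\iota L^2$ from its boundary. By averaging over translations, we can choose the tiling so that $\zeta^o$ lies in a core with probability at least $1-C/L$. Place in each core a translate of the same $\iota L^{-2}$-net, with at most $L^C$ points. For the cubes whose centres $x_k$ satisfy $\|x_k\|\le L/2$, let $M_k$ be the maximum of $Y$ over the net. Put
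$$M(B)=\max_{x_k\in B}\{M_k-\|x_k\|^2/(2u)\},$$
where $B\subset\mathbb R^r$ has a null boundary and $0<\gamma_r(B)<1$. By Lemma A.1, passing to the nets changes $Y$ by $O(L^{-3/2})=o(1/u)$ w.h.p. So, outside an event of vanishing probability, if the cube containing $\zeta^o$ has its centre in $B$, then $M(B)\ge M(B^c)-o(1/u)$.

We claim that, for a suitable sequence $u_N$,
$$P\Big(M(B)\le u_N+\frac{w_1}u,\ M(B^c)\le u_N+\frac{w_2}u\Big)\to\exp\{-\gamma_r(B)e^{-w_1}-\gamma_r(B^c)e^{-w_2}\}.\tag{D.1}$$
In this limit the first variable exceeds the second with probability $\gamma_r(B)$. Applied to $B$ and to $B^c$, the claim therefore proves $\zeta^o\overset d\to\gamma_r$.

We first replace $Y$ by a Gaussian process with covariance $\varrho_t$. Consider a normalized sum of $N$ independent centred vectors in $\mathbb R^p$, with coordinates bounded by $b\ge1$ and average variances in $[1/2,2]$. Compare it with a centred normal vector whose covariances agree with those of the sum to within $\varpi$. By Chernozhukov et al. (2017, Proposition 2.1 and Remark 4.1), their probabilities of rectangles differ by at most
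$$C\{b^2\log^7(pN)/N\}^{1/6}+C\varpi^{1/3}\log^{2/3}p.$$
Here $b=Ch^{-1/2}$, $p\le N^C$ and $\varpi=\epsilon_N$, so the difference vanishes.

By (C.4), correlations between different nets lie in $[0,\alpha]$ with $\alpha=C/L^2$. Let $Y^\perp$ have the same law as $Y$ on each net and be independent across nets. Gaussian lower orthant probabilities increase with the correlations (Slepian, 1962). Those of $Y$ thus lie between those of $Y^\perp$ and of $\sqrt{1-\alpha}\,Y^\perp+\sqrt\alpha\,Z$, where $Z$ is an independent standard normal variable. These two processes differ uniformly by $o_p(1/u)$. So it suffices to prove (D.1) for i.i.d. $M_k$.

Let $H(x)=P(M_k>x)$, so that $1-\Phi\le H\le L^C(1-\Phi)$. Then $\Phi^{-1}(1-H(x))=x+o(1)$ uniformly for $x\ge u/4$. This function is concave, because $\Phi^{-1}$ of Gaussian measure is concave along Minkowski combinations of convex sets (Ehrhard, 1983). Its slope is therefore $1+o(1)$ on $x\ge u/2$, and there $\log H$ has slope $-(1+o(1))x$.

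Define $u_N$ by $H(u_N)=(2\pi)^{-r/2}(\iota L^3)^r$. Since $\log(1/\iota)\sim\ell$, we have $u_N\sim u$. Hence $H(u_N+w/u)/H(u_N)$ tends to $e^{-w}$ locally uniformly, and is at most $e^{-w/2}$ for $w\ge0$. By convergence of Riemann sums,
$$\sum_{x_k\in B}H\Big(u_N+\frac{w+\|x_k\|^2/2}u\Big)\to e^{-w}\gamma_r(B),$$
which proves (D.1).

The $f_t^o$ are independent across $t$. The law of large numbers for truncated squares gives
$$\|F^o-F_0\|^2\ge(1-o_p(1))\,\tau^2(N)\,T\operatorname{tr}(\Sigma^{-1})/N.$$
Theorem 3.2 now gives the bound on the ratio. The proof for the loadings is identical. ∎

## E Proof of Theorem 3.4

Let $M_1,\dots,M_T$ range over the $r\times r$ matrices with entries $\pm1$. There are at most $e^{Cn}$ choices, and $\sum_t\|B_t\|\le\max_M\sum_t\operatorname{tr}(M_tB_t)$ for any matrices $B_t$. Apply Lemma A.1 to $(K^{(1)})^2$ and to $K^{(2)}$ with weights $\lambda_i'M_t\lambda_i$. Averaged over $t$, the fluctuations of $\hat\Omega_t$ and $\hat\Psi_t$ are $O_p(\sqrt{L/(Nh)})$ and $O_p(\sqrt{L/(Nh^5)})$, respectively. By consistency,
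$$T^{-1}\sum_t\|\hat\Omega_t-\nu\Sigma/2\|=o_p(1)$$
in both regimes. In the smooth regime we also get $T^{-1}\sum_t\|\hat\Psi_t+\kappa\Sigma\|=o_p(1)$. There $\hat V_t\Gamma_t/\tau^2=\mathbb I_r+o(1)$ at all but $o_p(T)$ dates, and Theorem 3.1 gives the claim.

In the rough regime, let $\omega_{it}=\lambda_{0i}'M_t\lambda_{0i}$. Let $\Xi_M$ be the centred version of $\beta\sum\omega_{it}K^{(2)}((X_{it}-\lambda_i'f_t)/h)$, evaluated at $\tilde\theta$. Apply (C.1) with weights $\delta\omega_{it}$, with $\varepsilon=0$ and $x=Cn$, and take a union bound over $M$. Smoothing changes each $\psi_{it}$ by $O(1/L)$ in norm, so by Lemma A.1 it changes the sum by $O_p(n)$. Since $\|\tilde\zeta\|^2=O_p(n)$, we have, uniformly in $M$,
$$\beta(S-\bar S)(\tilde\theta)+\delta\,\Xi_M\le A(2-\delta\bar\omega+C\delta^2)+O_p(n).$$
The first term is at least $2A-o_p(n)$, by (C.5), (C.6) and Lemma A.3(b). Taking small $\delta$ of either sign gives $\Xi_M=-A\bar\omega+o_p(A)$.

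Replacing $\tilde\theta$ by $\hat\theta$, and $\lambda_{0i}$ by $\hat\lambda_i$ in the weights, costs $o_p(A)$ by Lemma A.1. Removing the centring costs $O(\beta mh^3)=o(A)$. Therefore
$$\frac1T\sum_t\Big\|\frac{h^2}\beta\hat\Psi_t+\frac\nu2\Sigma\Big\|=o_p(1).$$
Since $2h/(\beta^2\nu)=s^2\tau^2$, it follows that $\hat V_t\Gamma_t/\tau^2=s^2(\mathbb I_r+o(1))$ at all but $o_p(T)$ dates. As $s=(Nh^5)^{1/4+o(1)}\to0$, Theorem 3.2 completes the proof. ∎
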